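# Limits to Beneficial Local Search: A Cubic Threshold for Unit-Step Landscapes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how large a speed-up over blind search can be guaranteed when the cost probabilities and neighbours' cost probabilities of a landscape are known exactly. These two tables, which we call the profile, are the data on which Wallace's conditions for beneficial local search are stated.

We treat bit-string landscapes in which every flip changes the cost by exactly one. Take the profile of such a landscape on $m$ bits, and a target cost at least a constant times $m$ below the mean. For the class of all $n$-bit landscapes with this profile, where $m$ and $n/m$ tend to infinity, we give a search algorithm and a matching lower bound for all black-box algorithms.

The profile of OneMax satisfies Wallace's conditions, and his model predicts an optimum after polynomially many steps. We show that the best speed-up any algorithm can guarantee is
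$$(2+o(1))\exp\Big((1+o(1))\sqrt{2\ln 2\cdot m^3/n}\Big).$$
It tends to infinity exactly when $n=o(m^3)$, and it tends to $2$ when $n/m^3\to\infty$. For this profile, exponentially many steps are already necessary when $n\ge(1+\varepsilon)m$.

## 1 Introduction

### 1.1 Cost levels and real landscapes

Wallace [13] explains the success of local search using two statistics. The first is the probability $p(k)$ that a random point has cost $k$. The second is the probability $pn(k_1,k_2)$ that a random neighbour of a random point of cost $k_1$ has cost $k_2$. His Neighbours' Similar Fitness (NSF) property is a set of inequalities between these numbers. Under NSF and some side conditions, he shows that local descent is expected to reach an optimum no later than blind search. In his benchmarks the advantage reaches dozens of orders of magnitude.

Local descent in that work is a Markov chain on cost levels. A real search moves between points, and points of equal cost need not have similar neighbours. This raises the question of *how much of the predicted advantage follows from $p$ and $pn$ themselves*.

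### 1.2 Landscapes with the same profile

We fix $p$ and $pn$ exactly and consider every $n$-bit landscape that has them. A condition on $p$ and $pn$ holds for all of these landscapes or for none. A lower bound for this class therefore limits every strengthening of NSF that uses the same data. We allow arbitrary black-box algorithms, so the bound also covers restarts, annealing and populations.

The answer depends on the number of bits $n$, which does not appear in the cost-level model. A small set of bit strings grows by a certain minimum factor when its neighbours are added. This forces the good points to be surrounded by a larger region from which they can be found. As $n$ increases, the forced growth becomes weaker.

### 1.3 Goal of this paper

Our goal is to measure this effect for *unit-step* landscapes, in which each flip changes the cost by exactly one. Suppose the profile comes from such a landscape on $m$ bits, the target is at least $\alpha m$ below the mean for a fixed $\alpha>0$, and $m$ and $n/m$ tend to infinity. Theorem 6 shows that the best worst-case expected number of steps is
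$$\frac1F\,e^{-\tau+o(1+\tau)},\qquad \tau=(\text{mean cost}-\text{target})\times\sqrt{\frac{8\ln(1/F)}{n}} .$$
Here $F$ is the probability that a random pair of neighbours contains a point meeting the target. Blind search needs between $1/F$ and $2/F$ steps.

## 2 Related Work

The no free lunch theorems [17] exclude any advantage over blind enumeration on the class of all functions. Streeter [11] showed that their conclusion fails for classes with a suitable locality property. Wallace and Aleti [15] introduced NSF and analysed a single improving step, and Wallace [13] extended the analysis to local descent.

The later paper [14] treats general target costs and bounded cost differences between neighbours. It also points out that its conditions hold only on average over a cost level. These three papers give sufficient conditions for a benefit. We know of no earlier determination of the benefit that an exact profile guarantees on bit strings.

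It is well known that landscape statistics can mislead; Altenberg's counterexample to fitness distance correlation [1] is one instance. We measure the guarantee by black-box complexity, in the sense of Droste, Jansen and Wegener [4].

Our algorithm searches locally only after sampling a point below a cost threshold, as does the subthreshold-seeking search of Whitley and Rowe [16]. Its analysis combines Harper's theorem [6] with the principle that a walk which fails to spread reveals a set with small boundary. That principle is familiar from Lovász and Simonovits [7] and from Andersen, Chung and Lang [2].

Etesami, Mahloujifar and Mahmoody [5] also make concentration on the cube algorithmic, and use a hidden half-space in lower bounds. They seek a nearby member of a set in time polynomial in its inverse density, and do not aim to beat blind search. The correspondence in Lemma 1 is due to Yadin, as described by Peled [9].

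## 3 Profiles and their problem classes

### 3.1 Definitions

Costs are non-negative integers, and the optimum cost is $0$.

- $Q_n=\{0,1\}^n$ carries the uniform probability $\mu$. Neighbours, written $x\sim y$, differ in one bit.
- $\Gamma A$ is the set $A$ together with all neighbours of its points.
- A function on $Q_n$ is *Lipschitz* if its values at neighbours differ by at most one. It is *unit-step* if they differ by exactly one.
- The *profile* of a cost function is its pair $(p,pn)$.
- Given $f_0$ on $Q_m$, the class $\mathcal C_n$ comprises all cost functions on $Q_n$ with the same profile as $f_0$. Each member has this profile individually.
- A *step* is one evaluation. A search with target $t$ succeeds when it evaluates a point of cost at most $t$.
- $blind=1/\sum_{k\le t}p(k)$ is the expected number of steps of blind search.

**Definition 1.** $T_n$ is the infimum, over randomised black-box algorithms, of the largest expected number of steps to succeed on a member of $\mathcal C_n$. The algorithm may know $n$, $t$ and the profile. The *guaranteed speed-up* is $blind/T_n$.

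### 3.2 Unit-step landscapes

For a unit-step function, let $q(j)$ be the proportion of neighbouring pairs whose costs are $j$ and $j+1$. Counting the pairs that meet level $j$ gives
$$q(j-1)+q(j)=2p(j),\qquad q(-1)=0. \tag{1}$$
Thus $p$ determines $q$, and hence $pn(j,j+1)=q(j)/(2p(j))$ and $pn(j,j-1)=q(j-1)/(2p(j))$. If $f_0$ is unit-step, then $\mathcal C_n$ is precisely the class of unit-step functions on $Q_n$ with distribution $p$.

Write $F(j)=\sum_{i\le j}q(i)$. By (1), $1/F(t)\le blind\le 2/F(t)$, and $blind=2/F(0)$ when $t=0$.

**Lemma 1.** *Assume $f_0$ is unit-step.*

*(a) If $f\in\mathcal C_n$, then $g(x)=\min(f(x,0),f(x,1))$ is Lipschitz on $Q_{n-1}$ and has distribution $q$.*

*(b) Let $g$ be Lipschitz on $Q_{n-1}$ with distribution $q$. Let $f(x,b)$ be whichever of $g(x)$ and $g(x)+1$ has the parity of the number of ones in $(x,b)$. Then $f\in\mathcal C_n$.*

*Proof.* In both parts the two costs above $x$ are $g(x)$ and $g(x)+1$, so the distributions of $f$ and $g$ are related by (1). In (a), a minimum of Lipschitz functions is Lipschitz. In (b), the costs of neighbours differ by an odd number of absolute value at most two. ∎

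The main results use the following assumptions.

**Definition 2 (S).** Fix $\alpha>0$. A sequence of triples $(f_0,t,n)$ satisfies (S) if:

- $f_0$ is unit-step on $Q_m$, with minimum $0$ and mean $\kappa$;
- $t$ is an integer with $0\le t\le\kappa-\alpha m$;
- $m\to\infty$ and $n/m\to\infty$.

We then write
$$\Delta=\kappa-t,\qquad L=\ln\frac1{F(t)},\qquad \theta=\sqrt{8L/n},\qquad \tau=\Delta\theta .$$

Costs are at most $m$, so $\Delta=\Theta(m)$. Lemma 1 and McDiarmid's inequality (Appendix A) give $2^{1-m}\le F(t)\le 2e^{-2\alpha^2m}$. Hence $L=\Theta(m)$, $\theta=o(1)$ and $\tau=\Theta(\sqrt{m^3/n})$.

### 3.3 An example problem class: OneMax

Let $f_0$ count the ones in an $m$-bit string, and let $t=0$. Then
$$p(k)=\binom mk2^{-m},\qquad pn(k,k-1)=\frac km,\qquad \kappa=\frac m2,\qquad blind=2^m .$$

The NSF weights of [13] are $r(k,1)=1/(p(k-1)+p(k+1))$, with $r(k,\delta)=0$ for $\delta>1$. Put $k_0=\lfloor m/2-\sqrt{m\ln m}\rfloor$, so that $p(k_0\pm1)=\Theta(m^{-5/2})$. For large $m$ and $1\le k\le k_0$:

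- $r(k,\delta)$ is nonincreasing in both $k$ and $\delta$;
- the neighbourhood is normal, since $pn(k,k-1)\ge r(k,1)p(k-1)$ reduces to $k\le m/2$;
- the average weight $\bar r(k)=r(k,1)/k$ is at least one;
- $p(k)\ge p(0)$.

Every member of $\mathcal C_n$ therefore meets the conditions of Theorems 7 and 8 of [13]. The model of that paper gives $steps(k)=\sum_{i=1}^k m/i$. Including the blind search for a starting point below $k_0$, it predicts $O(m^{5/2})$ steps.

For some members this prediction is correct. If $m$ divides $n$, split the bits into $m$ equal blocks and count the blocks of odd parity. Local descent on this landscape follows the model exactly.

## 4 The speed-up that can be guaranteed

### 4.1 Threshold search

Fix a threshold $k>t$ and a number $0<\eta\le1/2$. A *walk* starts at a point of cost at most $k$. Before each move it stops with probability $\eta$. Otherwise it evaluates a random neighbour, and moves there if the cost is at most $k$.

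*Threshold search* repeats the following round until it succeeds.

1. Evaluate a uniformly random point $x$.
2. If its cost is at most $k$, run $\lceil\eta^{-2}\rceil$ independent walks from $x$.

We choose the threshold so that stage 2 is rare enough to add almost nothing to the expected length of a round.

Let $Z=\{f\le t\}$. Let $S$ be the set of points of cost at most $k$ from which a walk visits $Z$ with probability greater than $\eta$. The next lemma shows that $S$ is large.

**Lemma 2.** *Assuming*

- *$f$ is an integer-valued Lipschitz function on $Q_n$, and $Z$ is nonempty;*
- *$\beta\ge0$, and $\mu(\Gamma A)\ge e^{\beta}\mu(A)$ whenever $\mu(A)\le\sigma$,*

*it follows that*
$$\mu(S)\ge\min\left\{\sigma,\ \frac{(1-\eta)\,\mu(\Gamma Z)}{e^{-\beta(k-t-1)}+(k-t)\sqrt{3n^3\eta}}\right\}.$$

### 4.2 Theorem on the guaranteed benefit

**Theorem 3.** *Assuming (S), it follows that*
$$T_n\le F(t)^{-1}e^{-\tau+o(1+\tau)}.$$

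Both proofs are in Appendix B.

## 5 The speed-up that cannot be exceeded

### 5.1 Hiding a slowly growing set

The hard landscapes have a visible part, which contains no target point, and a hidden part, which contains them all. The sublevel sets of the hidden part grow at almost the smallest rate that the cube allows. They are initial segments of the following ordering.

**Lemma 4.** *Assume (S), and let $N=(1-o(1))n$. There is a random ordering of $Q_N$ with the following properties. Write $U(s)$ for its first $\lfloor s2^N\rfloor$ points. Uniformly for $2^{-m}\le s\le e^{-L/2}$:*

*(a) for every outcome, $\Gamma U(s)\subseteq U(se^{\beta(s)})$, where $\beta(s)=(1+o(1))\sqrt{8\ln(1/s)/n}$;*

*(b) for every fixed sequence $u_1,u_2,\ldots$ in $Q_N$, the first index $i$ with $u_i\in U(s)$ has expectation at least $(1-o(1))/s$.*

### 5.2 Theorem on the limit of the benefit

Two further things are needed to match Theorem 3. The hidden and visible parts together must have exactly the right number of points at every cost. Also, the hidden part must end near the mean cost, since otherwise an algorithm could detect it from further away by searching among very poor points. The construction in Appendix C achieves both.

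**Theorem 5.** *Assuming (S), for all sufficiently late terms of the sequence there is a distribution on $\mathcal C_n$ under which every black-box algorithm has an expected number of steps at least*
$$F(t)^{-1}e^{-\tau-o(1+\tau)}.$$
*In each landscape of its support, every point has a path to the target along which the cost never exceeds the best cost so far by more than one.*

The last statement shows that deep local optima are not the cause of the difficulty. Some local optima are needed when $n$ is polynomial in $m$: without them, scanning neighbourhoods reaches the target in $O(nm)$ steps.

## 6 Expected number of steps

### 6.1 The matching bounds

Theorems 3 and 5 give the main result.

**Theorem 6.** *Assuming (S), it follows that*
$$T_n=F(t)^{-1}e^{-\tau+o(1+\tau)}.$$
*The guaranteed speed-up tends to infinity if and only if $n=o(m^3)$. When $t=0$ it equals $2e^{\tau+o(1+\tau)}$.*

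### 6.2 The OneMax example again

For OneMax with $t=0$ we have $\tau=(1+o(1))\sqrt{2\ln2\cdot m^3/n}$. Hardness also appears long before $n/m$ is large.

**Theorem 7.** *There are constants $c,C>0$ such that, for the OneMax profile with $t=0$,*
$$T_n\ge2^{c\min(m,\,n-m)}\qquad\text{whenever }\min(m,n-m)\ge C.$$

*Proof.* Theorem 5 holds along every sequence satisfying (S), and $\tau=o(m)$. So there is a constant $C_1$ such that the $m_1$-bit OneMax profile on $n_1$ bits requires at least $2^{m_1/2}$ steps whenever $m_1\ge C_1$ and $n_1\ge C_1m_1$.

Take $m_1=\min(m,\lfloor(n-m)/C_1\rfloor)$ and $n_1=n-m+m_1$. To each member of this smaller class, add the number of ones in $m-m_1$ new bits. The result is unit-step on $Q_n$ with distribution $\binom mk2^{-m}$, so it belongs to $\mathcal C_n$. An algorithm that optimises it also optimises the original member, with no extra evaluations. ∎

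When $n=m$, a member of $\mathcal C_n$ has a unique optimum. Its cost is at most the distance to that optimum and has the same mean, so it equals that distance. Table 1 collects the cases.

| Number of bits | Guarantee |
|---|---|
| $n=m$ | $T_n\le m+2$, by testing each bit |
| $n\ge(1+\varepsilon)m$, with $\varepsilon>0$ fixed | $T_n\ge2^{\Omega(m)}$ |
| $n/m\to\infty$ and $n=o(m^3)$ | speed-up $\exp\big((1+o(1))\sqrt{2\ln2\cdot m^3/n}\big)$ |
| $n/m^3\to\lambda\in(0,\infty)$ | speed-up tends to $2\exp\sqrt{2\ln2/\lambda}$ |
| $n/m^3\to\infty$ | speed-up tends to $2$ |

*Table 1: The OneMax profile with target $0$. In every row, blind search takes $2^m$ steps and the cost-level model predicts $O(m^{5/2})$.*

## 7 The impact of this paper

The theorems of [13] concern a Markov chain on cost levels, and our results do not contradict them. Under (S), with the optimum as target, their qualitative message even survives on real landscapes. A suitable neighbourhood search beats blind search on every landscape with the given profile.

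The size of the predicted benefit does not survive. For the OneMax profile the model predicts a speed-up of $2^m/\mathrm{poly}(m)$. At $n=m^3$, the best guarantee tends to about $6.49$. No further condition on $p$ and $pn$ that OneMax satisfies can improve this. A larger guarantee requires other information, such as the variation between points of equal cost.

Our bounds are worst-case black-box bounds. The hard landscapes depend on the target, and we do not claim that they are sums of terms with few variables. The exact exponent for $n=\Theta(m)$ is not determined here. Neither is the corresponding law for profiles with several step sizes.

## Appendix A. Facts about the cube

### A.1 Published results used

The *simplicial order* lists $Q_d$ by increasing number of ones. Between strings of equal weight, the one with a $1$ at the first difference comes first. Complementing every bit reverses this order. Write
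$$I(s)=s(1-s)\sqrt{\ln\frac1{s(1-s)}} .$$

**Harper** [6; 3, §16]. Initial segments of the simplicial order minimise $|\Gamma A|$ for each given $|A|$. If $A$ is an initial segment, so is $\Gamma A$. By complementation, the same holds for final segments.

**Talagrand** [12]. For $x\in A$, let $h_A(x)$ count the neighbours of $x$ outside $A$, and let $h_A=0$ elsewhere. Then $\int\sqrt{h_A}\,d\mu\ge cI(\mu(A))$ for an absolute constant $c>0$. Applying this to the complement of $A$, and using $h\le d$, gives
$$\mu(\Gamma A\setminus A)\ge cI(\mu(A))/\sqrt d .$$

**McDiarmid** [8]. A Lipschitz function on $Q_d$ exceeds its mean by $x>0$ or more with probability at most $e^{-2x^2/d}$. The same bound holds below the mean.

### A.2 Hamming balls

Let $V(i)$ be the measure of a ball of radius $i$ in $Q_d$, and put $\rho(i)=V(i+1)/V(i)-1$. Then
$$\frac1{\rho(i)}=\sum_{j=1}^{i+1}\ \prod_{l=0}^{j-1}\frac{i+1-l}{d-i+l}.$$
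The right side increases with $i$, so $\rho$ is nonincreasing.

Write $i=d/2-x$, with $0\le x=o(d)$. If $x/\sqrt d\to\infty$, the sum is asymptotic to a geometric series with ratio $1-(4+o(1))x/d$. With Stirling's formula, this gives the standard estimates (compare [10, Chapter VII])
$$\rho(i)=(1+o(1))\frac{4x}{d},\qquad \ln\frac1{V(i)}=(1+o(1))\frac{2x^2}{d}. \tag{2}$$
If $x=O(\sqrt d)$, then $V(i)=\Theta(1)$. Every sphere has measure $O(1/\sqrt d)$.

**Lemma 8.** *Let $d\to\infty$ and $\ln\frac1{s(1-s)}=o(d)$. Let $R$ be the least radius with $V(R)\ge s$.*

*(a) If $s\to0$, then $V(R)=(1+o(1))s$. Also, each of $\rho(R-1)$, $\rho(R)$ and $\rho(R+1)$ is $(1+o(1))\sqrt{8\ln(1/s)/d}$.*

*(b) If $s\to0$ and $\mu(A)\le s$, then $\mu(\Gamma A)\ge(1+\rho(R+1))\mu(A)$.*

*(c) An initial or final segment $A$ of measure $s$ has $\mu(\Gamma A\setminus A)=O(I(s)/\sqrt d)$.*

*Proof.* McDiarmid's inequality gives $|R-d/2|=o(d)$.

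(a) Since $s\to0$, the central limit theorem gives $(d/2-R)/\sqrt d\to\infty$. By (2), $\rho(R-1)=o(1)$, so $V(R)=(1+o(1))s$. Eliminating $x$ from (2) gives the rest.

(b) By Harper's theorem we may take $A$ to be a ball of radius $i\le R$ together with a fraction $\lambda$ of the next sphere. Counting edges between spheres shows that $\Gamma A$ contains the ball of radius $i+1$ and at least a fraction $\lambda$ of the following sphere. Hence
$$\mu(\Gamma A)\ge(1-\lambda)V(i+1)+\lambda V(i+2)\ge(1+\rho(R+1))\mu(A).$$

(c) By symmetry take an initial segment. Then $\Gamma A\setminus A$ lies in the spheres of radii $R$ and $R+1$. If $s\to0$, use (a). If $s\to1$, use (a) with spheres centred at the opposite pole. If $s$ stays away from $0$ and $1$, use the bound $O(1/\sqrt d)$ for each sphere. Every sequence has a subsequence of one of these types. ∎

## Appendix B. Proof of the guaranteed speed-up

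### B.1 Proof of Lemma 2

Assume $\mu(S)\le\sigma$, since otherwise there is nothing to prove. Let $\Lambda=\{f\le k\}$, and let $P$ be the transition matrix of one attempted move on $\Lambda$. Let $h(x)$ be the probability that a walk from $x$ visits $Z$. Then
$$h=1\ \text{ on }Z,\qquad h=(1-\eta)Ph\ \text{ on }\Lambda\setminus Z,\qquad S=\{h>\eta\}.$$
Put $\phi=\max(h-\eta,0)$ on $\Lambda$, and $\phi=0$ elsewhere.

**The function $\phi$ varies little inside $\Lambda$.** For $\eta\le s<1$, define
$$W(s)=\sum_{\substack{x\sim y\text{ in }\Lambda\\ h(x)>s\ge h(y)}}(h(x)-h(y))=n\sum_{h(x)>s}(h-Ph)(x).$$
If $y\in\Lambda\setminus S$ is adjacent to $x\in S$, then $\eta\ge h(y)\ge(1-\eta)h(x)/n$. So $h(x)\le2n\eta$, and $W(\eta)\le2n^2\eta|S|$. Outside $Z$ we have $Ph-h=\eta Ph\le\eta$. Therefore
$$W(s)\le W(\eta)+n\eta|S|\le3n^2\eta|S|.$$

An edge $xy$ of $\Lambda$ contributes to $W(s)$ on an interval of length $|\phi(x)-\phi(y)|$. Its contribution there is at least $|\phi(x)-\phi(y)|$. Integrating over $s$ gives $\sum_{xy}(\phi(x)-\phi(y))^2\le3n^2\eta|S|$, where the sum runs over the edges of $\Lambda$. At most $n|S|$ terms are nonzero, so Cauchy–Schwarz gives
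$$\sum_{xy}|\phi(x)-\phi(y)|\le E:=\sqrt{3n^3\eta}\,|S|. \tag{3}$$

**The sum of $\phi$ grows from level to level.** Let $\phi_j$ equal $\phi$ on $\{f\le j\}$ and $0$ elsewhere, and let $\Phi_j=\sum_x\phi_j(x)$. For $t\le j<k$, let $M_j(x)$ be the maximum of $\phi_j$ on $\Gamma\{x\}$.

If $M_j(x)>0$, then $f(x)\le j+1\le k$, and so
$$M_j(x)\le\phi_{j+1}(x)+\sum_{y\in\Lambda,\ y\sim x}\max(\phi(y)-\phi(x),0).$$
Summing and using (3),
$$\Phi_{j+1}+E\ \ge\ \sum_xM_j(x)=\int_0^\infty|\Gamma\{\phi_j>s\}|\,ds .$$

For $j=t$ the integral equals $(1-\eta)|\Gamma Z|$. For $j>t$ it is at least $e^\beta\Phi_j$, because each set $\{\phi_j>s\}$ lies in $S$. Induction gives
$$|S|\ge\Phi_k\ge e^{\beta(k-t-1)}\big((1-\eta)|\Gamma Z|-(k-t)E\big).$$
Substituting for $E$ and rearranging proves the lemma. ∎

### B.2 Proof of Theorem 3

Let $f\in\mathcal C_n$. By Lemma 1(a), a proportion $F(t)$ of points either lie in $Z$ or enter $Z$ when the last bit is flipped. In particular, $\mu(\Gamma Z)\ge F(t)$.

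**Case $n>m^4$.** Here $\tau=o(1)$. In each round, evaluate a random point. If its cost is $t+1$, also evaluate it with the last bit flipped. A round succeeds with probability $F(t)$ and has expected length $1+p(t+1)=1+o(1)$. Wald's identity gives $T_n\le(1+o(1))/F(t)$.

**Case $n\le m^4$.** Fix $0<\varepsilon<1/2$. Use threshold search with
$$k=t+\lfloor(1-\varepsilon)\Delta\rfloor,\qquad \eta=e^{-\varepsilon^2\alpha^2m/2}.$$
McDiarmid's inequality for $f_0$ gives $\mu(f\le k)\le\eta^4$. The expected length of a round is therefore at most $1+\eta^4\lceil\eta^{-2}\rceil/\eta=1+o(1)$. A round starting in $S$ fails with probability at most $e^{-1/\eta}=o(1)$.

Take $\sigma=F(t)e^\tau$. Since $\tau=o(L)$, Lemma 8(a,b) allows $\beta=(1-o(1))\theta$ in Lemma 2. The term $(k-t)\sqrt{3n^3\eta}$ is $e^{-\Omega(m)}$, whereas $e^{-\beta(k-t-1)}=e^{-o(m)}$. Hence
$$\mu(S)\ge(1-o(1))\,F(t)\,e^{(1-\varepsilon-o(1))\tau}.$$
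Wald's identity bounds the expected number of steps by $(1+o(1))/\mu(S)$, uniformly over $f\in\mathcal C_n$. As $\varepsilon$ is arbitrary, the theorem follows. ∎

## Appendix C. Proof that no algorithm does better

### C.1 Proof of Lemma 4

Put $d=N-m$. Write a point of $Q_N$ as $(x,w)$, where $x\in Q_d$ and the remaining $m$ bits are read as a binary fraction $w\in[0,1)$. Choose independent uniform centres $z_1,\ldots,z_m\in Q_d$. Let $D(x)$ be the distance from $x$ to the nearest centre.

Order the points by $\Psi(x,w)=D(x)+w$, breaking ties arbitrarily. The function $\Psi$ is Lipschitz. Below, $V$ and $\rho$ refer to $Q_d$.

**Part (a).** Let $b_i=\mu(D=i)$ and $G(i)=\mu(D\le i)$. A point with $D=i$ has at least $i$ neighbours with $D=i-1$, and hence at most $d-i$ with $D=i+1$. Counting edges gives $(i+1)b_{i+1}\le(d-i)b_i$. Thus $b_i/\binom di$ is nonincreasing, and
$$b_{i+1}\le\rho(i)G(i). \tag{4}$$

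Suppose the last point of $U(s)$ has $D=i$ and $w=w_0$. Then $G(i-1)\le s$ and $mV(i)\ge G(i)\ge s/2$. Apply Lemma 8(a) with $s/(2m)$ in place of $s$. Since $\rho$ is nonincreasing,
$$\rho(i)\le\rho(i-1)\le(1+o(1))\sqrt{8\ln(1/s)/n}=o(1).$$
By (4), both $b_i$ and $b_{i+1}$ are at most $(1+o(1))s\sqrt{8\ln(1/s)/n}$.

The set $\Gamma U(s)$ lies in the initial segment $\{\Psi\le i+1+w_0\}$. Since $\{\Psi<i+w_0\}\subseteq U(s)$, the measure of that segment is at most
$$s+(1-w_0)b_i+(w_0+2^{-m})b_{i+1}\le s\Big(1+(1+o(1))\sqrt{8\ln(1/s)/n}\Big).$$
This proves (a).

**Part (b).** Let $R$ be least with $(m-1)V(R)\ge s$, and put $\nu=V(R)$. By Lemma 8(a), $\nu=(1+o(1))s/m$.

Two independent balls of radius $R$ have expected overlap $\nu^2$. By Markov's inequality, the pairwise overlaps of our $m$ balls sum to at most $\nu$, except with probability at most $m^2\nu$. Outside this exceptional event, $G(R)\ge(m-1)\nu\ge s$, and so $U(s)\subseteq\{D\le R\}$.

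For $i\le1/\nu$, the points $u_1,\ldots,u_i$ all have $D>R$ with probability at least $(1-i\nu)^m$. The expected first index in $U(s)$ is therefore at least
$$\sum_{i=0}^{\lfloor1/\nu\rfloor}\big((1-i\nu)^m-m^2\nu\big)\ \ge\ \frac1{(m+1)\nu}-2m^2=\frac{1-o(1)}s .$$
The last step uses $1/s\ge e^{L/2}=e^{\Omega(m)}$. ∎

### C.2 Construction of the hard landscapes

Fix $0<\varepsilon<1/2$. Constants below may depend on $\alpha$ and $\varepsilon$. All estimates are uniform in the level $j$.

Write $\bar F=1-F$, and let $K$ be the largest $j$ with $q(j)>0$. By Lemma 1(a), $q$ is the distribution of a Lipschitz function on $Q_{m-1}$. Hence $q(0),\ldots,q(K)$ are positive multiples of $2^{1-m}$. Talagrand's inequality, applied to its sublevel sets, gives
$$q(j+1)\ge cI(F(j))/\sqrt m\qquad(0\le j<K). \tag{5}$$
In particular,
$$q(j+1)=\Omega\big(\min(F(j),\bar F(j))\big)\quad\text{if this minimum is }e^{-\Omega(m)}. \tag{6}$$

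Set
$$\ell=\lceil\sqrt{mn}\rceil,\qquad N=n-1-\ell,\qquad k=\min(K,\lceil\kappa+\varepsilon\Delta\rceil).$$
Then $m+\ln n=o(\ell)$ and $\ell=o(N)$. Since $\kappa-1\le K<m$, we also have $t<k<m$.

Write points of $Q_{n-1}$ as $(u,v)\in Q_N\times Q_\ell$. Give $Q_N$ the random ordering of Lemma 4, and $Q_\ell$ the simplicial order. We will construct sets $B_j$ with $\mu(B_j)=F(j)$ and $\Gamma B_j\subseteq B_{j+1}$.

**Step 1: the range of $v$ used by the hidden part.** Let $Y_k$ be the initial segment of $Q_\ell$ with measure $F(k)$. For $j<k$, define
$$Y_j=Q_\ell\setminus\Gamma(Q_\ell\setminus Y_{j+1}).$$
These are initial segments, and $\Gamma Y_j\subseteq Y_{j+1}$. Let $y_j=\mu(Y_j)$ and $\bar y_j=1-y_j$. We claim that, for $0\le j<k$,
$$y_0=1-o(1),\qquad y_j-F(j)=\Omega(2^{-m}),\qquad y_{j+1}-y_j=o(\bar F(j)). \tag{7}$$

If $k=K$, every $y_j$ is $1$ and the claim is immediate. Otherwise McDiarmid's inequality gives $2^{1-m}\le\bar y_k\le e^{-\gamma m}$, where $\gamma=2\varepsilon^2\alpha^2$. By Lemma 8(c),
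$$\bar y_j\le\big(1+O(\sqrt{m/\ell})\big)\bar y_{j+1}=(1+o(1))\bar y_{j+1}$$
as long as $\bar y_{j+1}\le1/2$. Downward induction gives $\bar y_0\le e^{-\gamma m+o(m)}$.

If $\bar F(j)\ge e^{-\gamma m/2}$, it follows that $\bar y_j\le\bar F(j)/2$. If not, (6) gives $\bar F(i+1)\le(1-c')\bar F(i)$ for $j\le i<k$, with a constant $0<c'<1$. Then
$$\bar y_j\le\big((1+o(1))(1-c')\big)^{k-j}\bar F(j)\le(1-c'/2)\bar F(j).$$
In both cases $y_j-F(j)=\Omega(\bar F(j))=\Omega(2^{-m})$. Finally, $y_{j+1}-y_j=o(\bar y_j)=o(\bar F(j))$. This proves (7).

**Step 2: the sizes of the hidden sets.** Define
$$s_j=F(j)/y_j\quad(0\le j\le t),\qquad s_j=s_t\,e^{(1+2\varepsilon)\theta(j-t)}\quad(t<j\le k).$$
These numbers lie between $2^{-m}$ and $e^{-L+o(m)}$. So Lemma 4 applies to them, and to their multiples by $e^{\varepsilon\theta}$. We have
$$\Gamma U(e^{\varepsilon\theta}s_j)\subseteq U(s_{j+1})\qquad(0\le j<k). \tag{8}$$
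For $j\ge t$, this holds because $s_j\ge F(t)$, so the exponent in Lemma 4(a) is at most $(1+\varepsilon)\theta$. For $j<t$, (6) and (7) give $s_{j+1}/s_j\ge1+\Omega(1)$, while the required factor is only $1+o(1)$.

We also need
$$s_j\bar F(j)=O(q(j+1))\qquad(t\le j<k). \tag{9}$$
Suppose first that $F(j)\le e^{-L/2}$. By (6), $F$ grows by a factor $1+\Omega(1)$ at each level from $t$ to $j$. Hence $s_j\le F(j)/y_t=O(q(j+1))$. Otherwise $s_j\le e^{-L+o(m)}\le F(j)/\sqrt m$, and (9) follows from (5).

**Step 3: the visible sets.** We reserve a measure $e_j$ for the hidden part, where
$$e_j=\frac{s_j}{1-s_j}\,(y_j-F(j))\quad(j\le k),\qquad e_j=0\quad(j\ge k).$$
The two definitions agree at $k$. For $j\le t$ we have $e_j=F(j)$.

For $t\le j<k$, the factor $s_j/(1-s_j)$ is multiplied by $1+o(1)$ when $j$ increases by one. Using (7) and (9),
$$e_{j+1}-e_j\le o(s_j)(y_j-F(j))+O(s_j)(y_{j+1}-y_j)=o(s_j\bar F(j))=o(q(j+1)).$$
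Thus $F(j)-e_j$ is zero up to $t$ and increasing from $t$ to $K$.

Let $A_j$ be the longest initial segment of $Q_\ell$ whose measure $a_j$ is at most $F(j)-e_j$. Then $A_j$ is empty for $j\le t$, and $a_j=F(j)$ for $j\ge k$. Also $A_j\subseteq Y_j$ for $j\le k$, with $A_k=Y_k$. Rounding loses less than $2^{-\ell}=o(2^{-m})$, so
$$a_{j+1}-a_j\ge q(j+1)/2\qquad(t\le j<K). \tag{10}$$

For $t<j<K$ we have $2^{-m}\le a_j\le F(j)$ and $\bar F(j)\le1-a_j\le2\bar F(j)$. Hence $I(a_j)=O(I(F(j)))$. Lemma 8(c) and (5) now give
$$\mu(\Gamma A_j\setminus A_j)=O(\sqrt{m/\ell})\,q(j+1)=o(q(j+1)).$$
Since $\Gamma A_j$ is an initial segment, (10) implies
$$\Gamma A_j\subseteq A_{j+1}\qquad(0\le j<K). \tag{11}$$
The sets $A_j$ do not depend on the random ordering.

**Step 4: exact sizes.** For $j\ge k$, put $B_j=Q_N\times A_j$. For $j<k$, put
$$B_j^-=(Q_N\times A_j)\cup(U(s_j)\times Y_j),$$
$$B_j^+=(Q_N\times A_j)\cup(U(e^{\varepsilon\theta}s_j)\times Y_j).$$

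A set $(Q_N\times A_j)\cup(U\times Y_j)$ has measure $a_j+\mu(U)(y_j-a_j)$. By the choice of $e_j$, the expression $a+s_j(y_j-a)$ equals $F(j)$ when $a=F(j)-e_j$. Consequently $\mu(B_j^-)\le F(j)$, while
$$\mu(B_j^+)\ge F(j)-2^{-\ell}+(\varepsilon\theta s_j-2^{-N})(y_j-F(j))\ge F(j).$$
For the last inequality, the product is $\Omega(4^{-m}n^{-1/2})$ by (7), and $m+\ln n=o(\ell)$.

Add the points of $B_j^+\setminus B_j^-$ to $B_j^-$ one at a time. Take each $u$ in turn, and for each $u$ take $v$ in simplicial order. Since $F(j)2^{n-1}$ is an integer, we can stop at a set $B_j$ of measure exactly $F(j)$.

If $j+1<k$, then (8), (11) and $\Gamma Y_j\subseteq Y_{j+1}$ give $\Gamma B_j^+\subseteq B_{j+1}^-$. If $j+1=k$, then $\Gamma B_j^+\subseteq Q_N\times(A_k\cup Y_k)=B_k$. For $j\ge k$, use (11). Thus $\Gamma B_j\subseteq B_{j+1}$ for every $j<K$, and $B_K=Q_{n-1}$.

The function $g(u,v)=\min\{j:(u,v)\in B_j\}$ is therefore Lipschitz with distribution $q$. Lemma 1(b) turns it into a member $f$ of $\mathcal C_n$, for every outcome of the random ordering.

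### C.3 Proof of Theorem 5

Let $g^*(u,v)=\min\{j:v\in A_j\}$. Obtain $f^*$ from $g^*$ by the parity rule of Lemma 1(b). The function $f^*$ is not random, and it exceeds $t$ everywhere. By (8), $f=f^*$ at every point whose $u$-part lies outside $U(s_k)$.

Run any deterministic algorithm with the answers supplied by $f^*$, extending its sequence of queries arbitrarily if it stops. The $u$-parts of these queries form a fixed sequence. On $f$, the algorithm makes the same queries up to and including the first whose $u$-part lies in $U(s_k)$. It cannot succeed earlier.

By Lemma 4(b), its expected number of steps is at least $(1-o(1))/s_k$. Since $k-t\le(1+\varepsilon)\Delta+1$ and $y_t=1-o(1)$, this is at least
$$\frac{1-o(1)}{F(t)}\,e^{-(1+2\varepsilon)(1+\varepsilon)\tau}.$$
Averaging over random choices gives the same bound for randomised algorithms. Letting $\varepsilon$ tend to zero sufficiently slowly proves the first statement.

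For the second statement, each set $\{v:(u,v)\in B_j\}$ is an initial segment. Clearing the bits of $v$ one at a time therefore never increases $g$. By (10), $A_{t+1}$ is nonempty, so $g(u,0)\le t+1$ for every $u$. Also $g(u,0)\le t$ on the nonempty set $U(s_t)$.

After clearing $v$, move $u$ towards this set, stopping as soon as $g\le t$. The function $g$ never increases along this path. Since $g\le f\le g+1$, the cost never exceeds an earlier cost by more than one. Finally, flip the last bit if necessary to reach $f=g\le t$. ∎
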